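# Null-Space Removal Destroys a Clean Classifier in Logarithmically Many Steps, Even When the Concept Is a Coin Flip

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative null-space projection (INLP) can ruin a classifier that never used the concept being removed. Existing theory attributes this to correlation between the concept and the task, and does not say when the damage arrives. We determine when it arrives and show that no correlation is needed. Suppose there are $n$ probing examples, $d$ Gaussian nuisance features, and a task feature of larger variance. If the concept labels are independent coin flips and $n/d$ is large, the classifier stays intact and then collapses at step about $\log n/\log(n/d)$. More probing data therefore makes the collapse come sooner. The result covers logistic, squared-hinge and least-squares probes, and extends to weakly correlated concepts. A logarithmic upper bound also holds for arbitrary concept features, provided the task feature dominates them. For least-squares probes with $d$ proportional to $n$, we find the exact threshold for collapse and its limiting profile. Removing the same number of random directions is harmless, so the usual control in amnesic probing does not detect this failure.

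## 1 Introduction

INLP [2] removes a concept from a representation by repeatedly fitting a linear probe and projecting out its weight vector. Amnesic probing [3] then takes a loss of task accuracy, beyond that caused by removing random directions, as evidence that the model used the concept.

Kumar, Tan and Sharma [1] proposed a sanity check for such methods: apply them to a *clean* classifier, one that does not use the concept. INLP fails this check. In their experiments the task accuracy falls toward chance, and it falls sooner when the concept is more strongly correlated with the task. On their synthetic data it falls at every correlation tested. Their theory explains the first projection through a spurious-correlation assumption. For later projections, it gives conditions under which norms keep decreasing, but no rate.

We ask **how long a clean classifier survives**. If the concept is independent of everything else, one might expect the probes to be random directions, so that the classifier lasts for a number of steps proportional to the dimension. We show that it lasts for logarithmically many steps, and sometimes only until the second.

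The cause is the reuse of one set of labels. In a finite sample, every feature has a small accidental correlation with the concept. A probe underweights directions of high variance. Its projection therefore cancels almost all of the correlation in the low-variance features, but only a fixed fraction of that in the task feature. The task's share of the remaining correlation grows geometrically, until a probe points along the task feature and deletes it.

Our contributions are:

- A logarithmic bound on the survival time for a class of convex losses and arbitrary concept features dominated by the task feature (Theorem 3.1).
- Matching upper and lower bounds for Gaussian nuisance features. When $d$ is a power of $n$, they identify the exact step of the collapse, apart from boundary exponents (Theorem 3.2 and Corollary 3.3).
- The exact threshold, rate and random profile of the collapse for least-squares probes (Theorem 3.4).

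## 2 Null-space removal: Setting and question

Each example has a task label $y_m\in\{\pm1\}$, a concept label $y_p\in\{\pm1\}$ and a frozen representation $z\in\mathbb R^{1+d}$. As in [1], the representation is disentangled and classifiers have no intercept.

**Assumption 2.1 (Clean classifier).** The representation is $z=[a\,y_m,\ z_r]$, where $a>0$ and $z_r\in\mathbb R^d$ holds all remaining features. In the probing sample, the signs $\tau_i=y_m^iy_p^i$ are i.i.d. with $\Pr(\tau_i=1)=\kappa$, independently of all the pairs $(z_r^j,y_p^j)$. The main classifier is $\operatorname{sign}(u^\top z)$, where $u$ is the first coordinate vector.

This classifier is perfectly accurate and ignores the concept. The parameter $\kappa$ is the predictive correlation of [1], and $\kappa=1/2$ means no correlation. We define the *effective correlation* $\varepsilon>0$ by
$$\varepsilon^2=(2\kappa-1)^2+1/n .$$

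**Assumption 2.2 (Probe loss).** The loss $\ell$ is convex, $\ell'$ is Lipschitz, $\ell'(0)=-1$, and $|\ell''(t)-1|\le K\min(1,t^2)$ almost everywhere.

Examples are the logistic loss $\log(1+e^{-2t})$, the squared hinge $\frac12(1-t)_+^2$ and the squared loss $\frac12(1-t)^2$.

**The removal method.** For $\lambda\ge0$, let
$$L(w)=\frac1n\sum_{i=1}^n\ell(y_p^i\,w^\top z^i)+\frac\lambda2\|w\|^2 .$$
Start from $P_0=I$. The $k$th probe $w_k$ minimizes $L$ over the range of $P_{k-1}$, and $P_k=P_{k-1}-\hat w_k\hat w_k^\top$. A hat denotes normalization, with $\hat 0=0$. We set $w_k=0$ if there is no unique minimizer. This does not happen on the events we use.

**Definition 2.1 (Survival).** The surviving fraction of the task direction is $s_k=\|P_ku\|^2$. The *collapse time* is $T=\min\{k:s_k<1/2\}$.

## 3 A clean classifier collapses in logarithmic time

We first prove that collapse occurs (§3.1). We then locate it (§3.2), describe its shape (§3.3) and draw consequences for probing (§3.4). Constants $c,C>0$ may depend on $a,\lambda,K$ and the failure probability $\delta$, but on nothing else.

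### 3.1 Collapse under arbitrary concept features

The first result makes no distributional assumption on the remaining features. In particular, they may contain concept-causal features that separate the concept labels perfectly, which is the favorable case of [1]. We require only that the task feature dominate them.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold with $\lambda>0$. Fix any concept labels and any remaining features with $\|\frac1n\sum_iz_r^iz_r^{i\top}\|\le q^2$. For every $\delta>0$ there is $C$ such that, if $\varepsilon\le q\le1/C$, then with probability at least $1-\delta$ the following hold for all $k\ge1$.*

1. ***Collapse:*** $s_k\le Cq^2+(Cq)^{2k}/\varepsilon^2$.
2. ***Abruptness:*** $(1-s_k)\,s_{k+1}\le Cq^2$.

*Proof sketch.* We compare INLP with a run that cannot see the task feature. The probes of that run shrink by a factor $O(q)$ per step. The true probe's weight on the task feature starts at order $\varepsilon$ and shrinks only by a constant factor. Once this weight is noticeable, the next probe is almost parallel to what remains of $u$. The proof is in Appendices A and B.

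For small $q$, this gives $T=O(1+\log n/\log(1/q))$, even at $\kappa=1/2$. The second statement shows that any substantial damage is followed, one step later, by almost complete removal.

### 3.2 The collapse time: More data makes it sooner

We next consider a representation in which the concept is absent. It is what a perfect removal method would produce, and it is the null hypothesis of amnesic probing.

**Assumption 3.1 (Concept absent).** The concept labels are i.i.d. and uniform. The vectors $z_r^i$ are i.i.d. $N(0,I_d)$ and independent of all labels, and $a>1$.

Here survival determines accuracy. For a fresh example, write $p=P_ku$. Given $y_m$, the vector $P_kz$ is Gaussian with mean $ay_mp$ and covariance $P_k-pp^\top$, and $p$ is an eigenvector of this covariance. The frozen classifier $\operatorname{sign}(p^\top z)$ is therefore Bayes optimal for $P_kz$, with accuracy
$$\mathrm{Acc}_k=\Phi\Big(a\sqrt{s_k/(1-s_k)}\Big),\tag{1}$$
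where $\Phi$ is the standard normal distribution function. No retrained head, linear or otherwise, does better.

**Theorem 3.2.** *Let Assumptions 2.1, 2.2 and 3.1 hold with $\lambda\ge0$, and put $h_k=\varepsilon^2(n/d)^k$. For every $\delta>0$ there is $C$ such that, if $d\ge C$, $n\ge Cd$ and $|2\kappa-1|\le\sqrt{d/n}$, then with probability at least $1-\delta$, for all $k\ge1$,*
$$1-C^kh_k\ \le\ s_k\ \le\ C\frac dn+\frac{C^k}{h_k},\qquad (1-s_k)\,s_{k+1}\le C\frac dn .$$

*Proof sketch.* The upper bounds follow as before, with $q=\sqrt{d/n}$. For the lower bound, we must show that the nuisance correlations never cancel much faster than expected. Such a cancellation would make the removed subspace almost invariant under the sample covariance. A trace identity for commutators rules this out. The proof is in Appendix C.

**Corollary 3.3.** *In the setting of Theorem 3.2:*

1. *If $n/d$ exceeds a sufficiently large constant, then with probability at least $1-\delta$,*
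$$T=\frac{\log(1/\varepsilon^2)}{\log(n/d)+O(1)}+O(1),\qquad \mathrm{Acc}_{T+1}\le\frac12+O\big(\sqrt{d/n}\big).$$
2. *Let $\kappa=1/2$ and $d=\lfloor n^\beta\rfloor$, where $0<\beta<1$ and $1/(1-\beta)$ is not an integer. As $n\to\infty$, with probability tending to one,*
$$T=\Big\lceil\frac1{1-\beta}\Big\rceil .$$
*Moreover, $\mathrm{Acc}_{T-1}\to1$ and $\mathrm{Acc}_T\to1/2$ in probability.*

*Proof.* For the first statement, solve $C^kh_k=1/2$ and $C^k/h_k=1/4$ for $k$, and use (1). For the second, $h_k=(1+o(1))\,n^{k(1-\beta)-1}$ for each fixed $k$. ∎

**Failure mode.** With coin-flip labels, $T$ is about $1+\log d/\log(n/d)$, which decreases with $n$. If $d=n^{0.7}$, accuracy tends to 100% after three projections and to 50% after four. If $\beta<1/2$, the second projection already destroys the classifier. These step numbers do not depend on the loss, the regularization or $a>1$. A larger sample shrinks the accidental correlation, but INLP normalizes each probe, and the amplification per step grows with the sample.

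### 3.3 The shape of the collapse: Least-squares probes

When $d$ is proportional to $n$, the collapse is spread over a bounded number of steps. For the squared loss we can compute it exactly. Let $d=\lfloor\gamma n\rfloor$ with $0<\gamma<1$. Define $b\in(0,1)$ by $\sqrt\gamma(b+1/b)=1+\gamma+\lambda$, and set
$$\zeta=\frac{\sqrt\gamma}{a^2-1},\qquad\rho=\frac{1+b\zeta}{\zeta+b},\qquad\omega=\frac{1-\zeta^2}{1+\sqrt\gamma\,\zeta},\qquad x_*=a^2\big(1+\sqrt\gamma\,\zeta\big).$$

**Theorem 3.4.** *Let Assumptions 2.1 and 3.1 hold with $\kappa=1/2$, the squared loss and $\lambda\ge0$. For every fixed $M$, the following hold as $n\to\infty$, uniformly over $k\le M\log d$.*

1. ***Weak task feature:*** *If $a^2\le1+\sqrt\gamma$, then $s_k=1-o_P(1)$.*
2. ***Strong task feature:*** *If $a^2>1+\sqrt\gamma$, then $\rho>1$ and*
$$s_k=1-\omega\,\frac{H_k}{1+H_k}+o_P(1),\qquad H_k=\frac{x_*\zeta^2}{(1-\zeta^2)^3}\cdot\frac{g_n^2\,\rho^{2k}}d ,$$
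*where $g_n$ does not depend on $k$ and converges in law to $N(0,1)$.*

*Proof sketch.* The removed subspace is a Krylov space of the inverse regularized covariance. An explicit orthonormal basis reduces the projection to a rank-one calculation. The proof is in Appendix D.

Survival thus follows a logistic curve in $k$, with a random shift and midpoint $\log d/(2\log\rho)+O_P(1)$. The threshold $a^2=1+\sqrt\gamma$ is the one at which principal component analysis begins to find the task direction [18, 19].

For a sense of scale, take $d=768$ and $n=8000$, the sizes used with RoBERTa in [1], together with $a=2$ and $\lambda=0$. At the median of $g_n^2$, the limiting formula puts the midpoint near step 6. By (1), accuracy then settles near 66%.

### 3.4 Implications for amnesic probing

Consider Corollary 3.3(2), where the concept is independent of both the representation and the task.

**The random-direction control fails.** Removing $k$ uniformly random directions costs $\mathbb E(1-s_k)=k/(d+1)$. Drawing Gaussian directions with the covariance of the features changes little. Let $t\in\mathbb R^k$ hold their task coordinates and $G\in\mathbb R^{d\times k}$ their other coordinates. The loss is then $t^\top(G^\top G+tt^\top)^{-1}t$, whose mean is at most $a^2k/(d-k-1)$. After $T$ steps, both controls retain accuracy tending to 100%, while INLP leaves 50%. The comparison attributes the whole task to a coin flip.

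**The damage is avoidable.** Mean projection [4] removes the single direction $\frac1n\sum_iy_p^iz^i$. This makes the zero probe optimal on the sample and costs only $O_P(1/d)$ in survival.

**A better control.** A control can reproduce this effect by running INLP itself on one fixed set of random labels, in the spirit of control tasks [9].

## 4 Related work

**Damage caused by concept removal.** The closest work is [1], from which we take the disentangled setting, the parameter $\kappa$ and the clean-classifier test. Haghighatkhah et al. [4] find empirically that late INLP steps affect word embeddings much as variance-weighted random projections do. Our results give a setting in which the two differ sharply. Mean projection [4] and LEACE [5] avoid iteration altogether. Johansson [6] shows that projection creates dependence between examples, even for uninformative labels. Jin et al. [7] show that the number of INLP steps depends on the coordinates, using a population example in which the second projection exhausts the representation. Emneby et al. [8] show that least-squares probes favor low-variance noise directions. To our knowledge, no earlier result bounds the survival time of a task that is independent of the concept.

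**Techniques.** The Krylov description in Appendix D parallels the classical one for partial least squares [10]. Logarithmic convergence from a random start is known for the Lanczos method [11], and Ding and Trogdon [12] analyze Krylov methods on spiked covariance matrices. These analyses need a fixed linear operator, which logistic probes do not provide. Our comparison runs follow the leave-one-out method, as used for randomly initialized gradient descent in [13]. Lemma C.2 is a finite-dimensional version of the trace-class obstruction that absolutely continuous spectrum presents to almost invariant subspaces [14, 15].

## 5 Conclusion

INLP can fail the clean-classifier test with no spurious correlation at all. It amplifies sampling noise along a high-variance task direction and removes that direction after logarithmically many steps. A drop in accuracy after several projections is therefore not, by itself, evidence that the model used the concept.

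**Limitations.** We study one task direction and probes trained to convergence. The experiments in [1] train probes for a few epochs, and we do not claim to reproduce their curves. Our results concern a fixed budget of projections, as in those experiments. Under Assumption 3.1 with $\kappa=1/2$, stopping when held-out probe accuracy is at chance would prevent the collapse. For non-quadratic losses and $d$ proportional to $n$, we need $n/d$ large and determine $T$ only up to constant factors. The plain hinge loss is not covered.

## Appendix A. Deterministic dynamics: Setup and proofs

### A.1 Notation and setup

In this appendix, $L$ is convex and its gradient is a fixed positive multiple of
$$w+\theta(u^\top w)u+E(w)-\mu,\qquad\theta>0.\tag{2}$$
We assume that $E(0)=0$, that $0<\|\mu\|\le\eta\le1/4$, and that $E$ is $\eta$-Lipschitz on the ball of radius $3\|\mu\|$. Constants in this appendix depend only on $\theta$.

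On that ball $L$ is strongly convex, and $w^\top\nabla L(w)>0$ when $\|w\|=2\|\mu\|$. Hence $L$ has a unique minimizer on every subspace, of norm at most $2\|\mu\|$.

Write $\alpha_k=u^\top w_k$, $p_k=P_ku$ and $e_k=\theta\alpha_ku+E(w_k)$. Stationarity reads
$$w_k+P_{k-1}e_k=P_{k-1}\mu.\tag{3}$$
Applying $P_k$ to (3), and then using (3) at step $k+1$, gives
$$P_k\mu=P_ke_k,\qquad w_{k+1}=P_k(e_k-e_{k+1}).\tag{4}$$

The *task-blind run* $(w'_k,P'_k)$ is INLP with all probes constrained to $u^\perp$. Let $Q=I-uu^\top$. This run satisfies (3) with $\mu'=Q\mu$ and $e'_k=QE(w'_k)$, and $P'_ku=u$. Put
$$m=u^\top\mu,\qquad\iota_k=|u^\top E(w'_k)|.$$

**Proposition A.1.** *Suppose that $m\ne0$, that $\iota_k\le\eta^k|m|$ for all $k\ge1$, and that $\eta$ is sufficiently small. Then for all $k\ge1$:*

- *(a) $(1-s_k)s_{k+1}\le C\eta^2$;*
- *(b) $\sqrt{s_k}\le C\eta+(C\eta)^k/|m|$;*
- *(c) $\|w'_k\|\sqrt{1-s_k}\le C|m|$.*

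### A.2 Proof of Proposition A.1

We use two lemmas, proved in A.3.

**Lemma A.2 (One step finishes the collapse).** *For all $k\ge1$, $|\alpha_k|\sqrt{s_{k+1}}\le C\eta\|w_k\|$.*

**Lemma A.3 (Stability).** *Let two runs, unprimed and primed, satisfy (3). Suppose that $\|e'_k\|\le\eta\|w'_k\|$, that $\|e_k-e'_k\|\le\eta\|w_k-w'_k\|+f_k$, and that $\|\mu-\mu'\|\le f_0$. Set $\Delta_0=0$ and*
$$\Delta_k=\|w_k-w'_k\|+\|w'_k\|\,\|P_k-P'_k\| .$$
*Then $\|w'_{k+1}\|\le2\eta\|w'_k\|$ for $k\ge1$, and $\Delta_{k+1}\le8\eta\Delta_k+3(f_k+f_{k+1})$ for $k\ge0$.*

Set $\alpha_0=m/\theta$, $\iota_0=0$ and $E(w_0)=0$. Lemma A.3 applies to the true and task-blind runs with $f_k=\theta|\alpha_k|+\iota_k$. In particular, $\|w'_k\|\le(2\eta)^k$. Since $P'_ku=u$ and $\|p_k-u\|^2=1-s_k$, we also have
$$\max(\|w_k\|,\|w'_k\|)\sqrt{1-s_k}\le\Delta_k\qquad(k\ge1).\tag{5}$$

**Step 1: The task weight decays slowly.** Take the inner product of $u$ with (4), or with (3) when $k=0$:
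$$(1+\theta s_k)\alpha_{k+1}=\theta s_k\alpha_k+p_k^\top\big(E(w_k)-E(w_{k+1})\big).\tag{6}$$
Split $p_k=u+(p_k-u)$. For $j\in\{k,k+1\}$ with $j\ge1$, this gives
$$|p_k^\top E(w_j)|\le\iota_j+\eta\Delta_j+\eta\|p_k-u\|\,(\|w'_j\|+\Delta_j)\le\iota_j+2\eta\Delta_j+\eta\Delta_k.\tag{7}$$

Let $c_1=\theta/(4+2\theta)$, and take $16\eta\le c_1$. We claim that whenever $s_k\ge1/2$,
$$c_1|\alpha_k|\le|\alpha_{k+1}|\le|\alpha_k|.$$
Assume this at all earlier steps, so that $|\alpha_j|\le c_1^{j-k}|\alpha_k|$ for $j\le k$. The hypothesis on $\iota_j$ gives $f_j\le2\theta|\alpha_j|$ for $j\le k$, and also $\iota_k+\iota_{k+1}\le C\eta|\alpha_k|$. Summing the recursion of Lemma A.3 gives
$$\Delta_k\le C|\alpha_k|,\qquad\Delta_{k+1}\le C(|\alpha_k|+|\alpha_{k+1}|),$$
with $C$ independent of $k$. By (6) and (7),
$$\Big|\alpha_{k+1}-\frac{\theta s_k}{1+\theta s_k}\,\alpha_k\Big|\le C\eta\,(|\alpha_k|+|\alpha_{k+1}|).$$
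The fraction lies in $[2c_1,\ \theta/(1+\theta)]$, so the claim follows for small $\eta$. Consequently, for $1\le k\le T$,
$$c_1^k|m|/\theta\le|\alpha_k|\le|m|/\theta,\qquad\Delta_k\le C|\alpha_k|.\tag{8}$$

**Step 2: The three bounds.** For $k\le T$, (5) and (8) give $\|w_k\|\sqrt{1-s_k}\le C|\alpha_k|$. Together with Lemma A.2, this proves (a) for $k\le T$. If $T$ is finite, it follows that $s_{T+1}\le C\eta^2$. Since $s_k$ is nonincreasing, this proves (a) and (b) for $k>T$.

Statement (b) is trivial for $k=1$, because $|m|\le\eta$. For $2\le k\le T$, Lemma A.2 gives
$$\sqrt{s_k}\le C\eta\,\frac{\|w'_{k-1}\|+\Delta_{k-1}}{|\alpha_{k-1}|},$$
and (b) follows from (8) and $\|w'_{k-1}\|\le(2\eta)^{k-1}$.

For $k\le T$, statement (c) follows from (5) and (8). For $k>T$, use $\|w'_k\|\le\|w'_T\|\le C|m|$. ∎

### A.3 Proofs of the lemmas

*Proof of Lemma A.2.* If $\theta|\alpha_k|\sqrt{s_k}\le2\eta\|w_k\|$, the claim follows from $s_{k+1}\le s_k$.

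Otherwise, (4) gives $\|P_k\mu\|\ge\theta|\alpha_k|\sqrt{s_k}/2$. By (3), $\|w_{k+1}\|\ge c|\alpha_k|\sqrt{s_k}>0$. By (4), $w_{k+1}$ lies within distance $\eta(\|w_k\|+\|w_{k+1}\|)$ of the line through $p_k$. Therefore
$$\sqrt{s_{k+1}}=\sqrt{s_k}\,\sin\angle(p_k,w_{k+1})\le\eta+C\eta\,\|w_k\|/|\alpha_k| .$$
Multiply by $|\alpha_k|$ and use $|\alpha_k|\le\|w_k\|$. ∎

*Proof of Lemma A.3.* By (4),
$$\|w'_{k+1}\|\le\|e'_k-e'_{k+1}\|\le\eta(\|w'_k\|+\|w'_{k+1}\|).$$
Hence both $\|w'_{k+1}\|$ and $\|e'_k-e'_{k+1}\|$ are at most $2\eta\|w'_k\|$.

Let $D_k$ and $B_k$ be the two summands of $\Delta_k$. Any two vectors satisfy $\|w'\|\,\|\hat w\hat w^\top-\hat w'\hat w'^\top\|\le\|w-w'\|$. Thus $B_1\le D_1$ and $B_{k+1}\le2\eta B_k+D_{k+1}$. Subtracting the two copies of (4) gives
$$(1-\eta)D_{k+1}\le\eta D_k+2\eta B_k+f_k+f_{k+1},$$
while (3) gives $(1-\eta)D_1\le f_0+f_1$. Since $\eta\le1/4$, these inequalities imply the recursion. ∎

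## Appendix B. Arbitrary concept features: Proof of Theorem 3.1

### B.1 Notation and a common reduction

Write $x_i=y_p^iz^i=[a\tau_i,\xi_i]$, and let $\Xi$ have rows $\xi_i$. Bars denote sample means. Put $S=\frac1n\sum_ix_ix_i^\top$, $\psi(t)=\ell'(t)+1$ and $\chi(t)=\psi(t)-t$. Then
$$\nabla L(w)=(S+\lambda I)w+N(w)-\bar x,\qquad N(w)=\frac1n\sum_i\chi(x_i^\top w)\,x_i .$$
Assumption 2.2 gives $|\psi(t)|\le(1+K)|t|$ and $|\chi(t)|\le K|t|^3$. It also gives
$$N(w)-N(\tilde w)=\frac1n\sum_i\nu_ix_ix_i^\top(w-\tilde w),\qquad|\nu_i|\le K\min\big(1,\ |x_i^\top w|+|x_i^\top\tilde w|\big).\tag{9}$$
If $\|S\|\le C$ and $w,\tilde w$ lie in a ball of radius $O(q)$, then $\frac1n\sum_i\nu_i^2\le Cq^2$.

Below we intersect finitely many events, each with failure probability at most $\delta/10$. The first is
$$c\varepsilon\le|\bar\tau|\le C\varepsilon.\tag{10}$$
The upper bound follows from $\mathbb E\bar\tau^2\le\varepsilon^2$. If $\sqrt n\,|2\kappa-1|$ exceeds a large constant, the lower bound follows from Chebyshev's inequality. Otherwise it follows because $n$ is large and the binomial point masses are $O(n^{-1/2})$.

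Suppose now that $\|\Xi\|^2\le Cn$, and that (2) holds with $\mu$ a constant multiple of $\bar x$ and with $\eta=O(q)$. We verify the remaining hypothesis of Proposition A.1. The task-blind run depends only on $\Xi$, and $\iota_k$ is a constant multiple of
$$\Big|\frac1n\sum_i\tau_i\,\psi(\xi_i^\top w'_k)\Big| .$$
Thus $\mathbb E[\iota_k^2\mid\Xi]\le C\varepsilon^2\|w'_k\|^2$. Markov's inequality and a union bound give $\iota_k\le C2^k\varepsilon\|w'_k\|$ for all $k$. By (10) and Lemma A.3, we get $\iota_k\le(Cq)^k|m|$.

After enlarging $\eta$ by a constant factor, Proposition A.1 therefore applies with $\eta=Cq$ and $c\varepsilon\le|m|\le C\varepsilon$.

### B.2 Proof of the theorem

Take $\theta=a^2/\lambda$, $\mu=\bar x/\lambda$ and $\lambda E(w)=(S-a^2uu^\top)w+N(w)$.

Since $\|\Xi\|\le q\sqrt n$, we have $\|S-a^2uu^\top\|\le2aq+q^2$. By (10), $\|\bar x\|\le a|\bar\tau|+q\le Cq$. Split the matrix in (9) into blocks along $u$ and $u^\perp$. The $uu$ entry is at most $a^2\cdot\frac1n\sum_i|\nu_i|\le Cq$ in absolute value. The off-diagonal block has norm at most $Kaq$, and the remaining block has norm at most $Kq^2$.

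So (2) holds with $\eta=O(q)$. Parts (b) and (a) of Proposition A.1 are the two statements of the theorem. ∎

## Appendix C. Gaussian features: Proof of Theorem 3.2

### C.1 Upper bounds

Let $q=\sqrt{d/n}$, so that $\varepsilon^2\le2q^2$. The matrix $\Xi$ is standard Gaussian and independent of $\tau$.

We use the following bound [16]. With probability at least $1-2e^{-t^2/2}$, the singular values of an $r\times d$ standard Gaussian matrix lie in $[\sqrt r-\sqrt d-t,\ \sqrt r+\sqrt d+t]$. Together with concentration of Gaussian norms, it gives, with probability $1-O(e^{-cd})$,
$$\|S-I-(a^2-1)uu^\top\|\le Cq,\qquad q/2\le\|\bar\xi\|\le2q .$$
Apply it also to each set $J$ of $r$ rows, with $t^2=2d+4r\log(en/r)$. By a union bound, with probability $1-O(e^{-d})$,
$$\tfrac1n\|\Xi_J\|^2\le C\big(q^2+(|J|/n)^{3/4}\big)\quad\text{for all }J.\tag{11}$$

In (9), the set $\{i:|\nu_i|>t\}$ has size at most $n\min(1,Cq^2/t^2)$. Integrating (11) over these sets gives
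$$\Big\|\frac1n\sum_i|\nu_i|\,\xi_i\xi_i^\top\Big\|\le C\int_0^K\big(q^2+\min(1,q/t)^{3/2}\big)\,dt\le Cq .$$
For a unit vector $v=[v_0,v_r]$, we have $(x_i^\top v)^2\le2a^2+2(\xi_i^\top v_r)^2$. Hence $N$ is $O(q)$-Lipschitz on any ball of radius $O(q)$.

So (2) holds with $\theta=(a^2-1)/(1+\lambda)$, $\mu=\bar x/(1+\lambda)$ and $\eta=O(q)$. By B.1, parts (a) and (b) of Proposition A.1 give the two upper bounds in the theorem.

### C.2 Lower bound

The lower bound is trivial when $k>1+\log d$, because then $h_k\ge1$. For smaller $k$, by Proposition A.1(c) it suffices to prove
$$\|w'_k\|\ge(c_2q)^k,\qquad c_2=\frac1{32(1+\lambda)}.\tag{12}$$

We now work in $u^\perp=\mathbb R^d$. Put
$$N'(w)=\frac1n\sum_i\chi(\xi_i^\top w)\,\xi_i,\qquad W=\frac1q\Big(\frac1n\Xi^\top\Xi-(1+q^2)I\Big),\qquad v_1=\frac{\bar\xi}{\|\bar\xi\|}.$$
Let $\|\cdot\|_1$ denote the trace norm. Each of the following lemmas holds with probability at least $1-\delta/10$ for large $d$, given the events above. They are proved in C.3.

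**Lemma C.1 (The nonlinearity is summable).** *For all $k\ge1$, $\|N'(w'_k)\|\le(Cq)^{3k}$.*

**Lemma C.2 (No almost invariant subspace).** *Every orthogonal projection $\Pi$ of rank at most $1+\log d$ with $\|\Pi v_1\|^2\ge3/4$ satisfies $\|(I-\Pi)W\Pi\|_1\ge1/4$.*

By (3), $\|w'_{k+1}\|\ge\|P'_k\bar\xi\|/(2+2\lambda)$ for $k\ge0$. This proves (12) for $k=1$.

Suppose (12) holds up to $k\le\log d$, and let $\Pi=I-P'_k$. By (4), $\|P'_k\mu'\|\le\|e'_1\|\le2\eta\|\mu'\|$. Hence $\|\Pi v_1\|^2\ge3/4$.

For $j\le k$, (4) gives $P'_k\mu'=P'_ke'_j$. Since $P'_kw'_j=0$, this can be written as
$$q\,P'_kWw'_j=P'_k\bar\xi-P'_kN'(w'_j).$$
The vectors $\hat w'_j$ form an orthonormal basis of the range of $\Pi$, and $\|w'_{j+1}\|\le\|w'_j\|/2$. The two lemmas therefore give
$$\frac q4\le q\sum_{j\le k}\|P'_kW\hat w'_j\|\le\frac{2\|P'_k\bar\xi\|}{\|w'_k\|}+\sum_{j\le k}\frac{(Cq)^{3j}}{(c_2q)^j}.$$
The last sum is $O(q^2)$, so it is at most $q/8$ for small $q$. Thus $\|P'_k\bar\xi\|\ge q\|w'_k\|/16$, and $\|w'_{k+1}\|\ge c_2q\|w'_k\|$. This proves (12) and the theorem. ∎

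### C.3 Proofs of the lemmas

*Proof of Lemma C.1.* Let $w_k^{(i)}$ be the task-blind run with the $i$th term deleted from $L$, keeping the factor $1/n$. This run is independent of $\xi_i$. So each $g_{ik}=\xi_i^\top\hat w_k^{(i)}$ is conditionally standard normal or zero.

Deletion changes the gradient by $(\xi_i-\psi(\xi_i^\top w)\xi_i)/n$. By (11), $\|\xi_i\|^2/n\le Cq$. The deleted run therefore also satisfies (3) with $\eta=O(q)$, and $\|w_k^{(i)}\|\le(Cq)^k$.

Apply Lemma A.3 to the two runs, with the deleted run as the primed one. We may take
$$f_0=\|\xi_i\|/n,\qquad f_k=(Cq)^k|g_{ik}|\,\|\xi_i\|/n .$$
With $G_{ik}=1+\sum_{j\le k}|g_{ij}|$, this gives $\|w'_k-w_k^{(i)}\|\le C(Cq)^{k-1}G_{ik}\|\xi_i\|/n$. Hence
$$|\xi_i^\top w'_k|\le|\xi_i^\top w_k^{(i)}|+\|\xi_i\|\,\|w'_k-w_k^{(i)}\|\le(Cq)^kG_{ik}.$$

Since $\mathbb EG_{ik}^6\le Ck^6$, Markov's inequality and a union bound give $\frac1n\sum_iG_{ik}^6\le C2^k$ for all $k$. The lemma follows from $\|N'(w)\|\le C\big(\frac1n\sum_i|\xi_i^\top w|^6\big)^{1/2}$. ∎

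*Proof of Lemma C.2.* Bidiagonalize $\Xi$ by Householder reflections, starting from the left vector $\mathbf 1/\sqrt n$, as in [17]. This gives an orthonormal basis $v_1,\dots,v_d$, beginning with our $v_1$, in which $\Xi^\top\Xi$ is tridiagonal. Its diagonal entries are $\mathsf a_j^2+\mathsf b_j^2$ and its off-diagonal entries are $\mathsf a_{j+1}\mathsf b_j$. Here $\mathsf a_j$ and $\mathsf b_j$ are chi variables with $d-j+1$ and $n-j$ degrees of freedom.

Let $r=\lceil d^{1/4}\rceil$. With probability tending to one as $d\to\infty$, both $|\mathsf a_j-\sqrt d|$ and $|\mathsf b_j-\sqrt n|$ are at most $d^{1/8}$ for all $j\le r+3$. The first $r+2$ rows of $W$ then have diagonal entries $O(d^{-3/8})$ and neighboring entries $1+O(d^{-3/8})$.

Set $t_0=0$ and $t_j=(1-(j-1)/r)_+$ for $j\ge1$. Let $R=\sum_{j\le r}t_jv_{j+1}v_j^\top$, so that $\|R\|\le1$. Up to an operator of norm $O(d^{-3/8})$, the commutator $[W,R]$ acts by
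$$v_j\mapsto(t_j-t_{j-1})v_j+(t_j-t_{j+1})v_{j+2}.$$
Hence $\|[W,R]-v_1v_1^\top\|\le Cd^{-1/4}$. For $\Pi$ as in the lemma,
$$\frac34-C\,\frac{1+\log d}{d^{1/4}}\le\operatorname{tr}(\Pi[W,R])=\operatorname{tr}([\Pi,W]R)\le2\|(I-\Pi)W\Pi\|_1 .$$
The left side is at least $1/2$ for large $d$. ∎

## Appendix D. Least-squares probes: Proof of Theorem 3.4

**Step 1: The removed subspace.** Let $A=(S+\lambda I)^{-1}$ and $V_k=\operatorname{span}(w_1,\dots,w_k)$. Stationarity gives $w_k\in A\bar x+AV_{k-1}$, so
$$V_k\subseteq\operatorname{span}(A\bar x,\dots,A^k\bar x).$$
Equality holds by dimension as long as the probes are nonzero. If $w_j$ is the first zero probe, then $\bar x\in V_{j-1}$, and the right side has also stopped growing. So equality always holds.

**Step 2: An orthonormal basis.** Let $\sigma$ be the semicircle law on $I_\gamma=[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. It equals $x$ times the Marchenko–Pastur law of ratio $\gamma$. Write $x=1+\gamma+\sqrt\gamma(t+1/t)$, and define
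$$\varphi_j(t)=\frac{\sqrt{1-b^2}\;t}{1+bt}\Big(\frac{t+b}{1+bt}\Big)^{j-1},\qquad F_j(x)=\frac{\varphi_j(t)-\varphi_j(1/t)}{t-1/t}.$$

The $\varphi_j$ are orthonormal on the unit circle. Indeed, the factor raised to the power $j-1$ has modulus one there, and it vanishes at $-b$, where $1/(1+bt)$ is the reproducing kernel. The map $\varphi\mapsto F$ sends the monomials $t,t^2,\dots$ to the orthonormal Chebyshev polynomials of $\sigma$. Hence the $F_j$ are orthonormal in $L^2(\sigma)$.

Each $F_j$ is rational in $x$ and vanishes at infinity. Its only pole is at $x=-\lambda$ and has order at most $j$. By Step 1, $V_k$ is spanned by $F_1(S)\bar x,\dots,F_k(S)\bar x$.

On a circle $|t|=1+\beta$ with $\beta$ small, we have $|F_j|\le C_\beta(1+C\beta)^j$. By the maximum principle and Cauchy's estimate, there is a fixed neighborhood of $I_\gamma$ on which
$$|F_j|+|F'_j|\le C_Mn^{1/100}\qquad\text{for all }j\le M\log d.\tag{13}$$

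**Step 3: The spectrum.** Let $Z$ have rows $z^i$, and let $y$ be the vector of concept labels. Since $\kappa=1/2$, $y$ is uniform on $\{\pm1\}^n$ and independent of $Z$. Also $S=Z^\top Z/n$ and $\bar x=Z^\top y/n$.

Replacing the first column of $Z$ by a Gaussian vector rescaled to length $a\sqrt n$ does not change the law of $S$. Thus $S$ can be coupled within $O_P(n^{-1/2})$, in operator norm, to a Gaussian sample covariance with population covariance $\operatorname{diag}(a^2,1,\dots,1)$. Let $(\Lambda_l,\phi_l)$ be the eigenpairs of $S$, in decreasing order. We use three known facts.

- If $a^2\le1+\sqrt\gamma$, all eigenvalues lie within $o_P(1)$ of $I_\gamma$ [18, 19].
- If $a^2>1+\sqrt\gamma$, the same holds except for $\Lambda_1$. Moreover, $\Lambda_1=x_*+O_P(n^{-1/2})$ and $(u^\top\phi_1)^2\to\omega$ in probability [18, 19].
- The empirical spectral distribution is within $O_P(n^{-1/2})$ of the Marchenko–Pastur law in Kolmogorov distance. This is [20] for $\Xi^\top\Xi/n$, and it transfers to $S$ by interlacing.

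Let $\Pi_0$ project onto all eigenvectors except the outlier, if there is one. Put $\mathbf b_j=\Pi_0F_j(S)\bar x$, and condition on $Z$.

The inner product $\mathbf b_i^\top\mathbf b_j$ has the form $y^\top By/n$, where $\|B\|=O(n^{1/50})$ by (13). Its variance is at most $2\|B\|^2/n$. Its mean is $\frac1n\sum_l\Lambda_lF_i(\Lambda_l)F_j(\Lambda_l)$, with the outlier omitted. By (13) and the third fact, this equals $\gamma\mathbf 1_{i=j}+O_P(n^{-1/2+1/50})$, uniformly in $i,j$.

Similarly, $u^\top\mathbf b_j$ has mean zero and variance $O(n^{-1+1/50})$. Chebyshev's inequality and a union bound now give, with probability tending to one,
$$|\mathbf b_i^\top\mathbf b_j-\gamma\mathbf 1_{i=j}|\le n^{-1/4},\qquad|u^\top\mathbf b_j|\le n^{-1/4}\qquad(i,j\le M\log d).\tag{14}$$
If there is no outlier, the $\mathbf b_j$ span $V_k$. Then (14) gives $1-s_k=O(kn^{-1/2})$, which is the first statement.

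**Step 4: The outlier.** Let $\upsilon$ be the leading left singular vector of $Z$, and put $g_n=\upsilon^\top y$. Given the task labels, the law of $Z$ is invariant under left rotations that fix its first column. So the component of $\upsilon$ orthogonal to that column has a uniformly distributed direction. Hence $\|\upsilon\|_\infty\to0$ in probability, and Lindeberg's theorem gives $g_n\Rightarrow N(0,1)$.

The space $V_k$ is spanned by the vectors $\mathbf b_j+\mathsf t_j\phi_1$ for $j\le k$, where $\mathsf t_j=\sqrt{\Lambda_1/n}\;g_nF_j(\Lambda_1)$. Their Gram matrix is $\Gamma+\mathsf t\mathsf t^\top$, and $\|\Gamma-\gamma I\|\to0$ by (14). The projection of $\Pi_0u$ onto $V_k$ tends to zero, again by (14). The projection of $\phi_1$ onto $V_k$ has squared norm
$$\mathsf t^\top(\Gamma+\mathsf t\mathsf t^\top)^{-1}\mathsf t=\frac H{1+H},\qquad H=\mathsf t^\top\Gamma^{-1}\mathsf t=(1+o_P(1))\,\frac{\Lambda_1g_n^2}{d}\sum_{j\le k}F_j(\Lambda_1)^2 .$$
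Therefore $1-s_k=\omega H/(1+H)+o_P(1)$.

It remains to evaluate the sum. The point $x_*$ corresponds to $t=\zeta\in(0,1)$, where
$$\varphi_j(1/\zeta)=\frac{\sqrt{1-b^2}}{\zeta+b}\,\rho^{j-1},\qquad\varphi_j(\zeta)=O(\rho^{-j}),\qquad\rho^2-1=\frac{(1-b^2)(1-\zeta^2)}{(\zeta+b)^2}>0 .$$
Summing the geometric series gives
$$\sum_{j\le k}F_j(x_*)^2=\frac{\zeta^2}{(1-\zeta^2)^3}\,\rho^{2k}+O(k).$$
The same calculation applies at $\Lambda_1$, where $\zeta$ and $\rho$ change by $O_P(n^{-1/2})$. Since $k=O(\log n)$, this changes the leading term by a factor $1+o_P(1)$. Hence $H=(1+o_P(1))H_k+o_P(1)$ uniformly in $k$, which proves the second statement. ∎
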